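# Mini-batch noise in the pure spherical $p$-spin glass: orthogonal replicas and the fate of aging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mignacco and Urbani argued that in a glassy landscape stochastic gradient descent (SGD) should stop aging and inherit part of its noise from the landscape. We examine this picture rigorously for the pure spherical $p$-spin loss, $p\ge3$, with random initialization and the dimension sent to infinity before time. For vanilla SGD in the diffusion limit, two replicas separated at any time become asymptotically orthogonal, for every positive noise strength. Below the dynamical temperature the dynamics nevertheless ages forever. For persistent SGD with any batch fraction $b<1$ and persistence time $\tau\to\infty$, the weights decorrelate on a time scale at most $\tau^{3/5}\log^{2/5}\tau$. This holds uniformly in the age after a transient, up to a residual overlap that vanishes as $\tau\to\infty$. In the same limit the replicas are orthogonal, and the full loss reaches only a fraction $\sqrt b$ of the threshold energy. The proofs recast dynamical mean-field theory as a gradient flow on a Hilbert space of trees, and rest on a rigidity inequality for near-maximizers of its potential.

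*Introduction –* The noise of SGD comes from sampling mini-batches, and it depends on the state of the weights. Mignacco and Urbani [1] proposed two ways to measure it. One is an effective temperature read from the fluctuation-dissipation theorem (FDT). The other is the distance $d(t)$ between two replicas with the same data and initialization but different mini-batches. They evaluated both by dynamical mean-field theory (DMFT), for vanilla SGD and for the persistent variant of [2]. Their loss was convex, so that all the noise came from the algorithm.

They closed with a conjectural picture of glassy losses. There, the roughness of the landscape should contribute to the measured noise, and the mini-batches should act as a drive that interrupts aging. The second expectation is restated in [3].

The reference model for these questions is the spherical $p$-spin glass [4,5]. Barrat, Burioni and Mézard [6] predicted that two copies of its aging dynamics with independent noise drift completely apart, unlike what happens for $p=2$ [7]. Slowly changing couplings and other drives have been studied by non-rigorous methods [8–11].

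The DMFT equations of Langevin dynamics were established in [12]. Their long-time behavior is understood for $p=2$ [13] and at high temperature [14], and similar regimes have been treated for non-reciprocal models [15]. For $p\ge3$, Sellke [16] proved that the energy approaches its threshold value as the temperature vanishes. Huang and Sellke [17] used correlated trajectories to show that Langevin dynamics does not find stable wells. To our knowledge, neither the prediction of [6] nor the effect of mini-batches on aging has been proved for $p\ge3$.

In this work we address both in the pure model. For vanilla SGD in the diffusion limit, $d(t)$ tends to the distance between independent points, however weak the noise. Weak noise of this kind does not interrupt aging. Persistent noise of any amplitude does, in the limit of long persistence.

## I. Model and Methods

Fix $p\ge3$ and put
$$\xi(q)=q^p,\qquad a=\sqrt{p(p-1)},\qquad E_\infty=2a/p .$$
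The number $E_\infty$ is the threshold energy of [4].

The weights $w\in\mathbb R^N$ satisfy $|w|^2=N$ and are initialized uniformly. Each of $M$ samples contributes an independent centered Gaussian polynomial $H_\mu$, with $\mathbb E H_\mu(w)H_\mu(w')=N\xi(w\cdot w'/N)$. The loss is $-H$, where $H=M^{-1/2}\sum_\mu H_\mu$. We always take first the limit $N,M\to\infty$ with $\log M=o(N)$, for instance $M\propto N$.

*Persistent SGD.* As in [1,2], the masks $s_\mu(t)\in\{0,1\}$ are independent stationary Markov processes of mean $b\in(0,1)$. They switch on at rate $1/\tau$ and off at rate
$$\gamma=\frac{1-b}{b\tau}.$$
The weights follow the spherical gradient of $H_t=(bM)^{-1/2}\sum_\mu s_\mu(t)H_\mu$, where the prefactor fixes the unit of time. Two mini-batch landscapes at lag $u$ have limiting correlation
$$K(u)=b+(1-b)e^{-|u|/(b\tau)} .$$
For this algorithm we set $T=0$.

*Vanilla SGD.* The masks are independent Bernoulli variables of mean $b$ at each step. A step adds $\eta(b\sqrt M)^{-1}\sum_\mu s_\mu\nabla H_\mu$ to $w$ and rescales to the sphere. The *diffusion limit* is $\eta,b\to0$, with time $t=n\eta$ at step $n$ and with
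$$T=\frac{p\,\eta(1-b)}{2b}$$
fixed. For this algorithm we set $K\equiv1$.

The DMFT equations for the correlation $C$, the response $R$ and the energy $E$ are
$$\partial_tR(t,s)=-\nu(t)R(t,s)+\int_s^tK(t-u)\,\xi''(C(t,u))R(t,u)R(u,s)\,du,\qquad R(s,s)=1,\tag{1}$$
$$\begin{aligned}C(t,t')={}&R(t,0)R(t',0)+2T\int_0^{t\wedge t'}R(t,u)R(t',u)\,du\\&+\int_0^t\!\!\int_0^{t'}R(t,u)R(t',u')K(u-u')\,\xi'(C(u,u'))\,du'\,du,\end{aligned}\tag{2}$$
$$\nu(t)=T+pE(t),\qquad E(t)=\int_0^tK(t-s)\,\xi'(C(t,s))R(t,s)\,ds.\tag{3}$$

For vanilla SGD, let $Q_s(t,t')$ be the overlap of two replicas that coincide up to time $s$ and then draw independent mini-batches. It solves (2) with the same $R$ and with the single integral stopped at $t\wedge t'\wedge s$.

For persistent SGD, let $Q(t,t')$ be the overlap of two replicas with the same initialization and independent masks. It solves (2) with the same $R$ and with $K$ replaced by $b$. In both cases the squared distance $d(t)^2$ is $2$ minus twice the equal-time overlap.

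**Proposition 1.** *Equations (1)–(3) have a unique global solution, with $R>0$, $0<C\le1$ and $C(t,t)=1$. At fixed times, in the limits above, the normalized overlaps converge in probability to $C$, $Q_s$ and $Q$. For persistent SGD, $H_t(w(t))/N\to E(t)$ and*
$$H(w(t))/N\to E_{\rm full}(t)=\sqrt b\int_0^t\xi'(C(t,s))R(t,s)\,ds .$$
*Spherical Langevin dynamics at temperature $T$ has the same limit as vanilla SGD.*

The derivation is in Appendix A.

*A Hilbert space of trees.* For persistent SGD let $\mathcal B$ be the $L^2$ space of two independent masks $s,s'$, and put $e_t=s(t)/\sqrt b$. For vanilla SGD take $\mathcal B=\mathbb R$ and $e_t=1$. In both cases $\langle e_t,e_s\rangle=K(t-s)$. Define the increasing sequence of spaces
$$\mathcal H_0=\mathbb R\oplus L^2(\mathbb R_+),\qquad \mathcal H_{k+1}=\mathcal H_0\oplus\big(\mathcal B\otimes\mathcal H_k^{\otimes(p-1)}\big).$$
Let $\mathcal H$ be the completion of their union, and let $\Pi_k$ be the projection on $\mathcal H_k$, with $\Pi_{-1}=0$.

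The space $\mathcal H$ is an orthogonal sum over rooted trees whose internal vertices have $p-1$ ordered children. Each leaf carries a factor $\mathcal H_0$, and $\Pi_k$ keeps the trees of height at most $k$. For $e\in\mathcal B$ and $x\in\mathcal H$ set
$$z_e(x)=\sqrt p\;e\otimes x^{\otimes(p-1)},\qquad\mathcal E_e(x)=\langle x,z_e(x)\rangle .$$
Then
$$\langle z_e(x),z_{e'}(x')\rangle=\langle e,e'\rangle\,\xi'(\langle x,x'\rangle),\qquad\Pi_{k+1}z_e(x)=z_e(\Pi_kx).\tag{4}$$

Let $x(0)=(1,0)\in\mathcal H_0$ and solve the Volterra equation
$$x(t)=R(t,0)x(0)+\sqrt{2T}\,R(t,\cdot)\mathbf 1_{[0,t]}+\int_0^tR(t,s)\,z_{e_s}(x(s))\,ds.\tag{5}$$
By (4), $\langle x(t),x(t')\rangle$ solves (2), so it equals $C(t,t')$. In particular $|x(t)|=1$, and the solution is global. Also
$$\langle x(t),z_e(y)\rangle=\int_0^tR(t,s)\langle e_s,e\rangle\,\xi'(\langle x(s),y\rangle)\,ds,\tag{6}$$
so $E(t)=\mathcal E_{e_t}(x(t))$. Differentiating (6) in $y$ gives
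$$\nabla\mathcal E_{e_t}(x(t))=z_{e_t}(x(t))+\int_0^tK(t-s)\xi''(C(t,s))R(t,s)\,x(s)\,ds .$$
Together with (1) and (5), this yields
$$x(t)=x(0)+\int_0^t\big[\nabla\mathcal E_{e_s}(x(s))-\nu(s)x(s)\big]ds+\sqrt{2T}\,\mathbf 1_{[0,t]}.\tag{7}$$
DMFT is thus a forced gradient flow of a deterministic polynomial, whose gradient has norm at most $p^{3/2}$ on the unit sphere. Tree expansions of first-order algorithms are a known tool, see for example [21].

## II. Results

We begin with vanilla SGD. The dynamical temperature is defined by $T_d^2=\max_{0<y<1}(1-y)\xi'(y)/y$. For $T<T_d$, let $q_{\rm th}(T)$ be the larger root in $(0,1)$ of $(1-q)^2\xi''(q)=T^2$.

**Theorem 1.** *Consider vanilla SGD in the diffusion limit, with $p\ge3$ and any $T>0$.*

*(i) For every separation time $t_w\ge0$,*
$$\lim_{t\to\infty}Q_{t_w}(t,t)=0 .$$
*Hence $d(t)\to\sqrt2$ and $C(t,t_w)\to0$.*

*(ii) If $T<T_d$, then $\liminf_{t\to\infty}C(t+u,t)\ge q_{\rm th}(T)>0$ for every lag $u\ge0$.*

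Part (i) is the prediction of [6]. Without noise $d\equiv0$, so the final distance jumps from $0$ to $\sqrt2$ as soon as any noise is present. Its value says nothing about the learning rate or the batch size.

For $T<T_d$ the two parts together say that the system ages. It forgets every configuration it visits, yet the time it needs to do so diverges with its age. The value $q_{\rm th}$ is the plateau predicted in [4].

Persistent SGD behaves differently.

**Theorem 2.** *For $p\ge3$ there are $A,\kappa,\gamma_0>0$, depending only on $p$, with the following property. Consider persistent SGD with $b\in(0,1)$ and $\gamma\le\gamma_0$, and put $\delta=(\gamma\log(1/\gamma))^{2/5}$. For all $t,t'\ge1/\gamma$,*
$$0\le E_\infty-E(t)\le A\delta,\qquad|E_{\rm full}(t)-\sqrt b\,E_\infty|\le A\sqrt\delta,\tag{8}$$
$$C(t,t')^\kappa\le\frac{A\delta}{\min\{\gamma|t-t'|,\,1-b\}},\qquad Q(t,t')^\kappa\le\frac{A\delta}{1-b}.\tag{9}$$

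Fix $b<1$, however close to one, and a level $y>0$. For large $\tau$, the correlation is below $y$ at all lags beyond $O(\tau^{3/5}\log^{2/5}\tau)$, at every age $t\ge1/\gamma$. During this decorrelation time only a fraction $O(\delta)$ of the mini-batch is replaced.

The weights therefore move much faster than the landscape that drives them. They stay near the threshold of the current mini-batch and gain nothing from earlier ones, which explains the factor $\sqrt b$ in (8).

The landscape also sets the scale of the FDT plot. Let
$$\chi_t(y)=\int_0^tR(t,s)\,\mathbf 1\{C(t,s)\ge y\}\,ds$$
be the response accumulated down to correlation $y$.

**Corollary.** *For persistent SGD, fix $b$ and let $\tau\to\infty$. Uniformly in $t\ge2/\gamma$, we have $C(t,t-u)\to1$ for each fixed $u$, and*
$$\lim_{u\to\infty}\lim_{\tau\to\infty}\int_{t-u}^tR(t,s)\,ds=\frac1a,\qquad\int_0^1\xi''(y)\Big[\chi_t(y)-\frac1a-\frac{1-y}{T_*}\Big]dy\to0,$$
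*where $T_*=a/(p-2)$.*

The limiting plot starts with a vertical segment at $C=1$, a feature also seen in [1]. Its remaining slope, in this averaged sense, does not depend on $b$. The value $T_*$ is the effective temperature predicted in [4] for noiseless aging.

Both theorems rest on the rigidity of near-maximizers of $\mathcal E_e$ (Appendix B). Such vectors are carried by tall trees. The part of the weights shared by two vanilla replicas has a bounded mean number of leaves, so it must vanish (Appendix C). Rigidity also forces the near-maximizers reached for two slightly different mini-batches to be almost orthogonal (Appendix D).

## III. Discussion

In the pure $p$-spin model the picture of [1] needs two amendments. In the regimes studied here, the final replica distance is set entirely by the landscape. Moreover, the presence of mini-batch noise does not by itself interrupt aging: the outcome depends on its persistence.

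Our results have the following limits.

- Theorem 1 concerns the diffusion limit and does not cover a fixed positive learning rate.
- At fixed $\tau$, Theorem 2 confines any remaining aging to overlaps of order $(\delta/(1-b))^{1/\kappa}$. It does not give convergence to a stationary state, and we prove no matching lower bound for the exponent $3/5$.
- The corollary determines one weighted average of the FDT plot. It does not prove that the plot is linear.
- The homogeneity of $H$ is used essentially. In mixed models, numerical evidence suggests that the dynamics can remember its initialization [25].

## Appendix A: Derivation of the DMFT equations

*Basic properties –* Picard iteration gives a unique local solution of (1)–(3). Iterating (1) gives the expansion of [24],
$$R(t,s)=e^{-\int_s^t\nu}\sum_{n\ge0}\sum_\pi\int_{s<t_1<\dots<t_{2n}<t}\ \prod_{(i,j)\in\pi}K(t_j-t_i)\,\xi''(C(t_j,t_i)),\tag{A1}$$
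where $\pi$ runs over the non-crossing pairings of $2n$ points.

As long as $C\ge0$, (A1) gives $R>0$, and then (2) gives $C>0$. So both stay positive. The kernel $C$ is positive semidefinite, because each Picard iterate of (2) is. Differentiating (2) gives $\frac d{dt}C(t,t)=2\nu(t)(1-C(t,t))$. Hence $C(t,t)=1$, $C\le1$ and $R(t,s)\le e^{2a(t-s)}$, and the solution is global.

*Discrete time –* We use the cavity method [26]. Consider
$$w_{n+1}=(1-\eta\nu_n)\big(w_n+\eta\nabla H_n(w_n)\big)+\zeta_n .$$
Here the $\nu_n$ are deterministic, and $w_0,\zeta_n$ are Gaussian with i.i.d. coordinates, independent of the landscapes. Given the masks, the $H_n$ are jointly Gaussian. By the law of large numbers their covariances are $N(K_{nm}+o(1))\xi$ with deterministic $K_{nm}$.

We use the following bound [16, Prop. 1.11]. With probability $1-e^{-cN}$, a Hamiltonian of covariance $N\xi$ satisfies
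$$\|\nabla^jH(w)\|_{\rm op}\le\Lambda N^{1-j/2}\qquad(0\le j\le3,\ |w|\le2\sqrt N),\tag{A2}$$
where $\Lambda$ depends only on $p$.

Write $w=(y,\tilde w)$ and $H_n=\tilde H_n(\tilde w)+y\,g_n(\tilde w)+\cdots$. The fields $g_n$ are independent of the $\tilde H_n$ and have covariance $K_{nm}\xi'(\tilde w\cdot\tilde w'/N)$. They satisfy $|\nabla g_n|=O_P(1)$ and $\|\nabla^2g_n\|=O_P(N^{-1/2})$. The higher powers of $y$ contribute forces $O_P(N^{-1/2})$.

Let $w_n^\circ$ be the trajectory with $y\equiv0$, and let $\eta U_{nm}$ be its Jacobian with respect to a force applied at step $m$. Induction on $n$ and Taylor's formula give $y_n=O_P(1)$ and
$$\tilde w_n-w_n^\circ=\eta\sum_{m<n}U_{nm}\nabla g_m(w_m^\circ)\,y_m+O_P(N^{-1/2})$$
in Euclidean norm.

Put $C_{nm}=w_n^\circ\cdot w_m^\circ/N$ and $R_{nm}=\operatorname{tr}U_{nm}/N$. Given the cavity system, the variables $z_n=g_n(w_n^\circ)$ are Gaussian with covariance $K_{nm}\xi'(C_{nm})$. The quadratic form $\nabla g_n(w_n^\circ)^\top U_{nm}\nabla g_m(w_m^\circ)$ has mean $K_{nm}\xi''(C_{nm})R_{nm}+o(1)$ and variance $O(1/N)$. Therefore
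$$\partial_1H_n(w_n)=z_n+\eta\sum_{m<n}K_{nm}\xi''(C_{nm})R_{nm}\,y_m+o_P(1).\tag{A3}$$

The same expansion of the linearized dynamics shows that the first diagonal entry of the Jacobian obeys the resulting linear recursion without $z_n$ and $\zeta_n$. Removing two coordinates gives two asymptotically independent copies of (A3).

All these quantities are polynomials of bounded degree in Gaussian variables, so tightness gives bounded moments of every order by hypercontractivity. By exchangeability, convergence of $C$ and $R$ up to step $n$ thus implies convergence up to step $n+1$. The limits solve an Euler scheme for (1) and (2).

The argument applies jointly to several runs with jointly Gaussian inputs and landscapes, with cross-covariances replacing covariances in (2). Formula (A3) also holds for the gradient of $H$, with the corresponding cross-covariance. The energies follow from $pH=w\cdot\nabla H$.

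*The algorithms –* For vanilla SGD the rescaling factors converge to constants, and $K_{nm}=1+\delta_{nm}(1-b)/b$. The diagonal term does not enter the sum in (A3). It only adds an independent kick of variance $\eta^2p(1-b)/b=2T\eta$ at each step. As $\eta\to0$ the scheme converges to (1)–(3) with $K\equiv1$.

In continuous time, consider the auxiliary process
$$dX=\big(\nabla H_t(\bar X)-\nu(t)X\big)dt+\sqrt{2T}\,dB,\qquad X(0)\sim\mathcal N(0,I).\tag{A4}$$
Here $\bar X$ is the projection of $X$ on the ball of radius $2\sqrt N$, $\nu$ is given by (3), and $H_t=H$ in the Langevin case.

On a bounded time interval there are $O_P(M)$ distinct mini-batches. A union bound therefore gives (A2) for all the $H_t$ and their normalized differences. By Gronwall's inequality, the Euler scheme approximates $X/\sqrt N$ as $\eta\to0$, uniformly in large $N$. So $X$ has the stated limits.

In particular $|X|^2/N\to1$ and $T+pH_t(X)/N\to\nu(t)$. Hence $X$ solves the spherical equation up to an error $o_P(\sqrt N)$. A second use of Gronwall's inequality shows that it stays within $o_P(\sqrt N)$ of the spherical dynamics. This proves Proposition 1. ∎

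## Appendix B: Rigidity near the threshold energy

Here $c$ and $A$ denote positive constants depending only on $p$. Put $\psi(q)=\sqrt{\xi''(q)}$, so that $\int_0^1\psi=E_\infty$. For $x\in\mathcal H$ write
$$x_k=(\Pi_k-\Pi_{k-1})x,\quad q_k=|\Pi_kx|^2,\quad\Delta q_k=q_k-q_{k-1},\quad\psi_k=\psi(q_k),\quad F(x)=\sum_{k\ge0}\psi_kx_k .$$
Since $\psi_k=a|\Pi_kx|^{p-2}$, the map $F$ is homogeneous of degree $p-1$ and Lipschitz on the unit ball. It satisfies $\Pi_kF(x)=F(\Pi_kx)$.

For unit vectors $x$ and $e$, we call $E_\infty-\mathcal E_e(x)$ the *deficit*.

**Lemma 1.** *The deficit $\varepsilon$ is nonnegative, and*
$$|z_e(x)-F(x)|^2+\sum_k(\psi_k-\psi_{k-1})\Delta q_k\le A\varepsilon.\tag{B1}$$
*In particular $q_k\le A(k+1)\varepsilon^{1/p}$.*

The sign of $\varepsilon$ is the counterpart of the hardness theorem of [18]. The near-equality $z_e(x)\approx F(x)$ mirrors the orthogonal increments of the optimal algorithms in [19,20].

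*Proof.* Let $z=z_e(x)$. By (4), $z_0=0$ and
$$|z_{k+1}|^2=\int_{q_{k-1}}^{q_k}\psi^2\le\psi_k\int_{q_{k-1}}^{q_k}\psi.\tag{B2}$$
We sum over $k$ the identity
$$2\langle x_k,z_k\rangle=\psi_{k-1}\Delta q_k+\frac{|z_k|^2}{\psi_{k-1}}-\frac{|z_k-\psi_{k-1}x_k|^2}{\psi_{k-1}}.$$
If $\psi_{k-1}=0$, then $z_k=0$ and every term is read as zero.

By (B2), the second terms sum to at most $E_\infty$. Let $\Sigma$ be the sum in (B1). Since $\psi$ is a positive power,
$$\int_{q_{k-1}}^{q_k}(\psi-\psi_{k-1})\ge c(\psi_k-\psi_{k-1})\Delta q_k ,$$
so the first terms sum to at most $E_\infty-c\Sigma$. Therefore
$$2\varepsilon\ge c\Sigma+a^{-1}\sum_k|z_k-\psi_{k-1}x_k|^2 .$$
Replacing $\psi_{k-1}$ by $\psi_k$ changes the vector $\sum_k\psi_{k-1}x_k$ by a squared norm at most $a\Sigma$. This proves (B1). The last claim follows from $(\psi_k-\psi_{k-1})\Delta q_k\ge c(\Delta q_k)^p$. ∎

**Lemma 2.** *Let $(x,e)$ and $(x',e')$ have deficits at most $\varepsilon$. Suppose that $\langle x_k,x_k'\rangle\ge0$ for all $k$. Then, for some $\kappa=\kappa(p)$,*
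$$\big(1-\langle e,e'\rangle\big)\,\langle x,x'\rangle^\kappa\le A\varepsilon .$$

*Proof.* Put $K=\langle e,e'\rangle$ and $m=\langle x,x'\rangle$. We may assume $K<1$ and $m>0$. The symbol $\lesssim$ hides factors $Am^{-j}$, with $j$ depending only on $p$. Define
$$m_k=\langle\Pi_kx,\Pi_kx'\rangle,\quad g_k=\sqrt{q_kq_k'},\quad y_k=\xi''(g_k)-\xi''(m_k)\ge0,\quad h_k=\varepsilon+\Delta q_k+\Delta q_k' .$$

Let $\mathcal K=\{k:m_k\ge m/2\}$. On $\mathcal K$ we have $q_k,q_k'\ge m^2/4$. Hence $\Delta q_k\lesssim\psi_k-\psi_{k-1}$, and likewise for $x'$. Since $0\le2\Delta m_k\le\Delta q_k+\Delta q_k'$, (B1) gives
$$\sum_{k\in\mathcal K}h_k\Delta m_k\lesssim\varepsilon.\tag{B3}$$

Fix $k\in\mathcal K$. Put $u=F(\Pi_kx)$ and $\zeta=z_e(\Pi_kx)$, and define $u',\zeta'$ in the same way. Then
$$\langle u,u'\rangle=\sum_{j\le k}\xi''(g_j)\Delta m_j,\qquad\langle\zeta,\zeta'\rangle=K\xi'(m_k).$$
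Also $\sum_{j\le k}\xi''(m_j)\Delta m_j\ge\xi'(m_k)$. With $W=(1-K)\xi'(m/2)$, it follows that
$$\langle u,u'\rangle-\langle\zeta,\zeta'\rangle\ge W_k:=W+\sum_{j\le k}y_j\Delta m_j.\tag{B4}$$

We now bound the left side from above. By (B1) and (B2),
$$|u-\zeta|^2\le Ah_k,\qquad|u|^2-|\zeta|^2=\sum_{j\le k}\int_{q_{j-1}}^{q_j}(\psi_j^2-\psi^2)\le A\varepsilon ,$$
and the same holds with primes.

Let $\lambda=\sqrt{q_k/q_k'}$ and $\theta=\lambda^{p-1}$, so that $\theta^{\pm1}\lesssim1$. The homogeneity and Lipschitz continuity of $F$ give
$$|u-\theta u'|^2\le A|\Pi_kx-\lambda\Pi_kx'|^2=2A\lambda(g_k-m_k)\lesssim y_k .$$
Insert these bounds into the identity
$$2\theta\big(\langle u,u'\rangle-\langle\zeta,\zeta'\rangle\big)=|u|^2-|\zeta|^2+\theta^2\big(|u'|^2-|\zeta'|^2\big)+|\zeta-\theta\zeta'|^2-|u-\theta u'|^2 .$$
With (B4) we get $W_k\lesssim h_k+\sqrt{h_ky_k}$, and hence $1\lesssim h_k(W_k^{-1}+y_kW_k^{-2})$.

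Take square roots, multiply by $\Delta m_k$ and sum over $\mathcal K$. By Cauchy–Schwarz and (B3),
$$\frac{m^2}4\lesssim\varepsilon\sum_{k\in\mathcal K}\Big(\frac{\Delta m_k}{W_k}+\frac{W_k-W_{k-1}}{W_k^2}\Big)\le\frac{2\varepsilon}W .$$
Thus $W\lesssim\varepsilon$, which is the claim. ∎

## Appendix C: Vanilla stochastic gradient descent

Here $T>0$ and $K\equiv1$, and we drop the subscript $e$.

A contraction $\Gamma$ of $\mathcal H_0$ extends to $\mathcal H$ by acting on every leaf. The extension commutes with $\Pi_k$ and satisfies $\Gamma z(x)=z(\Gamma x)$. Let $P_s$ extend the projection on $\mathbb R\oplus L^2[0,s]$. Multiplication by $\rho\in[0,1]$ extends to $\rho^{\mathcal N}$, where $\mathcal N$ counts the leaves. Applying $P_s$ to (5) gives
$$Q_s(t,t')=\langle P_sx(t),P_sx(t')\rangle,\qquad P_sx(t)=x(t)\ \text{ for }t\le s .$$

We obtain two estimates from Langevin dynamics at finite $N$, conditionally on a landscape satisfying (A2). The generator is $\mathcal A=T\Delta+\nabla H\cdot\nabla$ on the sphere. Let $\varphi_u(w)=\mathbb E[w(u)\mid w(0)=w]$.

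After enlarging $\Lambda$, the Bakry–Émery curvature is at least $-\Lambda$. The gradient bound and the reverse Poincaré inequality [27] then read
$$|\nabla e^{u\mathcal A}f|\le e^{\Lambda u}e^{u\mathcal A}|\nabla f|,\qquad2Te^{-2\Lambda}|\nabla e^{\mathcal A}f|^2\le e^{\mathcal A}f^2-(e^{\mathcal A}f)^2 .$$
Apply the first to linear functions. Apply the second to the coordinates of $\varphi_{u-1}$ and sum. This gives
$$\|D\varphi_u\|_{\rm op}\le e^{\Lambda u}\quad(u\ge0),\qquad\|D\varphi_u\|_{\rm HS}^2\le\frac{e^{2\Lambda}N}{2T}\quad(u\ge1).\tag{C1}$$

**Lemma 3.** *There is $A_0=A_0(p,T,t_w)$ such that $|(1-\Pi_k)P_{t_w}x(t)|^2\le A_0/k$ for all $t\ge t_w+1$ and $k\ge1$.*

*Proof.* Let $X=X(t_w)$ be given by (A4). It is a Lipschitz function of the Gaussian input $(X(0),B)$ in the Cameron–Martin norm, with a constant independent of $N$. Set
$$\Phi=\min\{1,|X|/\sqrt N\}\;\varphi_{t-t_w}\big(\sqrt NX/|X|\big).$$
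By (C1) and the chain rule, $\|D\Phi\|_{\rm HS}^2\le A_0N$, with $A_0$ independent of $t$.

Let $\Phi^\rho$ be computed from a $\rho$-correlated input. The Hermite expansion gives
$$\mathbb E|\Phi|^2-\mathbb E\,\Phi\cdot\Phi^\rho\le(1-\rho)A_0N .$$
Now $\mathbb E\,\Phi\cdot\Phi^\rho/N$ is, up to $o(1)$, the mean overlap of two runs whose inputs are $\rho$-correlated until $t_w$ and independent afterwards. By Appendix A, its limit solves the equation for $Q_{t_w}$ with the two source terms multiplied by $\rho$. By (5), this limit equals $\langle y,\rho^{\mathcal N}y\rangle$, where $y=P_{t_w}x(t)$.

Dividing by $1-\rho$ and letting $\rho\uparrow1$ gives $\langle y,\mathcal Ny\rangle\le A_0$. Since $p\ge3$, a tree of height greater than $k$ has more than $k$ leaves. ∎

The next lemma adapts the entropy production argument of [22].

**Lemma 4.** *For fixed $u,u',\ell\ge0$, as $s\to\infty$,*
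$$C(s+\ell+u,s+\ell)-C(s+u,s)\to0,\qquad Q_s(s+u,s+u')-C(s+u,s-u')\to0 .$$

*Proof.* Let $\varrho_s$ be the density of $w(s)$ with respect to the uniform probability measure, and let $J_s=\nabla H-T\nabla\log\varrho_s$. The quantity $\int\varrho_s(H-T\log\varrho_s)$ starts above $-\Lambda N$, stays below $\Lambda N$, and has derivative $\int\varrho_s|J_s|^2$. So $j(s)^2=N^{-1}\int\varrho_s|J_s|^2$ satisfies $\int_0^\infty j^2\le2\Lambda$.

Integration by parts gives
$$\frac d{ds}\int\varrho_sf=\int\varrho_sJ_s\cdot\nabla f,\qquad\int\varrho_s(f\mathcal Ag-g\mathcal Af)=\int\varrho_sJ_s\cdot(f\nabla g-g\nabla f).$$
Put $G(s;u,u')=N^{-1}\int\varrho_s\,\varphi_u\cdot\varphi_{u'}$. It converges in probability to $Q_s(s+u,s+u')$, which equals $C(s+u,s)$ when $u'=0$. By (C1) and $\partial_u\varphi_u=\mathcal A\varphi_u$,
$$|\partial_sG|+|(\partial_u-\partial_{u'})G|\le4e^{\Lambda(u+u')}j(s).$$

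Integrate along $(s+\theta;u,0)$ for $0\le\theta\le\ell$, and along $(s-\theta;u+\theta,u'-\theta)$ for $0\le\theta\le u'$. At finite $N$, the square of each difference in the lemma is then at most a constant times $\int_{s-u'}^{s+\ell}j^2$.

Over any finite set of times $s$ with disjoint windows, these squares have a uniformly bounded sum. This bound survives the limit $N\to\infty$, so the differences tend to zero. ∎

*Proof of Theorem 1.*

**Step 1: local equilibrium.** Take any sequence $t_n\to\infty$. By Lemma 1, $\nu$ is bounded. By (7) and (A1), the functions $C$, $R$ and $\nu$ shifted by $t_n$ are locally bounded and equicontinuous. Pass to a locally uniformly convergent subsequence.

By Lemma 4, the limit of $C$ has the form $\bar C(|t-t'|)$, and the limit of $Q_s(s+u,s+u')$ is $\bar C(u+u')$. Subtracting the equations for $C$ and $Q_s$ gives, for $t,t'\ge s$,
$$(C-Q_s)(t,t')=2T\int_s^{t\wedge t'}\!R(t,v)R(t',v)\,dv+\int_s^t\!\!\int_s^{t'}\!R(t,v)R(t',v')\big[\xi'(C)-\xi'(Q_s)\big](v,v')\,dv'dv .$$
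Take the limit of this identity, with $t=s+u$ and $t'=s+u'$. The bracket vanishes uniformly as $u'\downarrow0$, so
$$\bar C(u-u')-\bar C(u+u')=2Tu'R(s+u,s)+o(u').$$

A continuous function with a continuous symmetric derivative is $C^1$. The limiting response is therefore a function $r(u)>0$ of the lag alone, and $\bar C'=-Tr$. Equation (1) at lag zero shows that the limiting $\nu$ is constant. Thus $\bar C$ decreases to some $q\in[0,1)$, and
$$\chi:=\int_0^\infty r=\frac{1-q}T .$$

Integrating (1) gives
$$r(u)=1-\int_0^u\Big[\nu-\frac{\xi'(1)-\xi'(\bar C(v))}T\Big]r(u-v)\,dv.\tag{C2}$$
Define
$$\phi(y)=\frac T{1-y}+\frac{\xi'(1)-\xi'(y)}T .$$
As $u\to\infty$ the right side of (C2) converges, and its limit is zero because $r$ is integrable. This gives $\nu=\phi(q)$. At finite $u$, the inequalities $r(u)>0$ and $\bar C(v)\ge\bar C(u)$ give $\nu<\phi(\bar C(u))$. Hence
$$\nu=\phi(q)<\phi(y)\qquad\text{for all }y\in(q,1).\tag{C3}$$

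**Step 2: the slow component is a near-maximizer.** Put $y_n=P_{t_n-u}\,x(t_n)$, so that $|y_n|^2\to\bar C(2u)$. This vector plays the role of the magnetization in the dynamical TAP approach [23]. By (6),
$$\mathcal E(y_n)=\langle x(t_n),z(y_n)\rangle=\int_0^{t_n}R(t_n,s)\,\xi'\big(Q_{t_n-u}(t_n,s)\big)\,ds .$$
The integrand agrees with that of $E(t_n)$ for $s\le t_n-u$. Therefore
$$\mathcal E(y_n)\to\frac{\nu-T}p-\int_0^ur(v)\big[\xi'(\bar C(v))-\xi'(\bar C(2u-v))\big]dv .$$
As $u\to\infty$, the integral tends to $[1-q^p-(1-q)\xi'(q)]/T$. Substituting $\nu=\phi(q)$, we find
$$\lim_{u\to\infty}\lim_{n\to\infty}\mathcal E(y_n)=\frac qp\Big(\frac1\chi+\xi''(q)\chi\Big)\ge\frac{2q}p\sqrt{\xi''(q)}=E_\infty q^{p/2}.\tag{C4}$$

Lemma 1 and homogeneity give the opposite bound, $\mathcal E(y_n)\le E_\infty|y_n|^p$. If $q>0$, equality therefore holds in (C4). Then $\chi^2\xi''(q)=1$, and the deficit of $y_n/|y_n|$ vanishes in the double limit. By Lemma 1,
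$$\lim_{u\to\infty}\limsup_{n\to\infty}|\Pi_ky_n|=0\qquad\text{for every }k.\tag{C5}$$
If $q=0$, (C5) holds because $|y_n|^2\to\bar C(2u)$.

**Step 3: part (i).** For large $n$ we have $|\Pi_kP_{t_w}x(t_n)|\le|\Pi_ky_n|$. The original sequence was arbitrary, so (C5) gives $\Pi_kP_{t_w}x(t)\to0$. Lemma 3 then yields $\limsup_tQ_{t_w}(t,t)\le A_0/k$ for every $k$. Finally,
$$C(t,t_w)=\langle P_{t_w}x(t),x(t_w)\rangle\le Q_{t_w}(t,t)^{1/2}.$$

**Step 4: part (ii).** If $T<T_d$, then $\phi(y)<\phi(0)$ for some $y\in(0,1)$. So (C3) excludes $q=0$, and Step 2 gives $(1-q)^2\xi''(q)=T^2$. The function $\phi$ decreases between the two roots of this equation, so (C3) selects the larger one. Every subsequential limit thus satisfies $\bar C\ge q_{\rm th}(T)$. ∎

## Appendix D: Persistent stochastic gradient descent

Here $T=0$. Put $\varepsilon(t)=E_\infty-E(t)\in[0,2]$ and $v(t)=|\dot x(t)|\le p^{3/2}$. The kernel satisfies $|K'|\le\gamma K$, so $K(u)\ge e^{-\gamma|u|}$. By (6) and (7),
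$$\dot\varepsilon=-v^2-\int_0^tK'(t-s)\,\xi'(C(t,s))R(t,s)\,ds\le-v^2+2\gamma.\tag{D1}$$

**Lemma 5.** *There are $c_1,\theta_0>0$, depending only on $p$, with the following property. Let $0<\theta\le\theta_0$ and $\gamma\le c_1\theta^{3/2}$. If $\varepsilon\ge\theta$ on an interval $I$ of length $L=2\theta^{-1}\log(1/\theta)$, then $\int_Iv^2\ge c_1\theta^{3/2}$.*

*Proof.* Suppose that $V=\int_Iv^2<c_1\theta^{3/2}$. For $s<t$ in $I$ and small $\theta_0$,
$$1-C(t,s)=\tfrac12|x(t)-x(s)|^2\le\tfrac L2\int_s^tv^2\le\tfrac12 .$$
Hence
$$K(t-s)\,\xi''(C(t,s))\ge a^2\exp\Big(-\int_s^t(\gamma+pLv^2)\Big).$$

In (A1), keep only the pairings with at most $D=\lceil\pi\sqrt{a/\theta}\rceil$ arcs above any point. For these, the product of the weights is at least $a^{2n}e^{-DL(\gamma+pV)}$. If $c_1$ is small, this is at least $a^{2n}e^{-\theta L/2}$.

Such pairings correspond to closed walks from an endpoint of the path with $D+1$ vertices. Let $\mathsf J$ be the adjacency matrix of this path, and let $\ell=t-s$. The sum of $a^{2n}\ell^{2n}/(2n)!$ over these pairings is $(e^{a\ell\mathsf J})_{11}$. Keeping only the top eigenvalue,
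$$(e^{a\ell\mathsf J})_{11}\ge\frac2{D+2}\sin^2\!\Big(\frac\pi{D+2}\Big)e^{2a\ell\cos(\pi/(D+2))}\ge c\,\theta^{3/2}e^{(2a-\theta)\ell}.$$
On $I$ we have $\nu=2a-p\varepsilon\le2a-3\theta$. For $\ell\ge3L/4$ it follows that
$$R(t,s)\ge c\,\theta^{3/2}e^{2\theta\ell-\theta L/2}\ge c\,\theta^{-1/2}.\tag{D2}$$

Let $t$ be the right endpoint of $I$, and let $I_0$ be its initial segment of length $p^{-3/2}$. On $I_0\times I_0$ we have $C\ge1/2$ and $K\ge1/2$. All terms in (2) are nonnegative, so
$$1=C(t,t)\ge c\Big(\int_{I_0}R(t,s)\,ds\Big)^2 .$$
This contradicts (D2) when $\theta_0$ is small. ∎

*Proof of Theorem 2.* Take $\theta=A_1\delta$, with $A_1$ large and then $\gamma_0$ small. Lemma 5 applies, and
$$\gamma L\le2A_1^{-5/2}\theta^{3/2}\le\tfrac18c_1\theta^{3/2}.$$
By (D1), $\varepsilon$ decreases by at least $c_1\theta^{3/2}-2\gamma L\ge6\gamma L$ over any interval of length $L$ on which $\varepsilon\ge\theta$. Since $\varepsilon\le2$ and $\gamma L$ is small, $\varepsilon$ reaches $\theta$ before time $1/\gamma$.

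Now let $t\ge1/\gamma$, and let $t_1\le t$ be the last time at which $\varepsilon\le\theta$. Divide $[t_1,t]$ into intervals of length $L$ and a shorter remainder. The deficit decreases across each full interval, and grows by at most $2\gamma L$ on the remainder. Thus $\varepsilon(t)\le2\theta$, which is the first bound in (8).

The map $e\mapsto\mathcal E_e(x(t))$ is linear. Write it as $\langle e,g\rangle$, where $|g|\le E_\infty$ by Lemma 1. Since $\langle e_t,g\rangle=E_\infty-\varepsilon(t)$, we get
$$|g-E_\infty e_t|^2\le2E_\infty\varepsilon(t).$$
The constant function $1\in\mathcal B$ satisfies $\langle1,e_t\rangle=\sqrt b$ and, by (6), $\langle1,g\rangle=E_{\rm full}(t)$. This proves the second bound in (8).

For (9) we check the sign condition of Lemma 2. By (4) and (5), the kernel $\langle\Pi_{k+1}x(t),\Pi_{k+1}x(t')\rangle$ is obtained by inserting $\langle\Pi_kx(\cdot),\Pi_kx(\cdot)\rangle$ in place of $C$ on the right side of (2). This iteration starts from zero and is monotone, because $R,K>0$. Hence $\langle x(t)_k,x(t')_k\rangle\ge0$ for all $k$. Lemma 2 gives
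$$(1-K(t-t'))\,C(t,t')^\kappa\le A\delta .$$
Since $1-K(u)\ge\frac12\min\{\gamma|u|,1-b\}$, the bound on $C$ follows.

The second replica is the solution $x'(t)$ of (5) with $e_t'=s'(t)/\sqrt b$. It has the same deficit, and $Q(t,t')=\langle x(t),x'(t')\rangle$. The same argument applies with $\langle e_t,e'_{t'}\rangle=b$, and proves the bound on $Q$. ∎

*Proof of the Corollary.* By (8) and (D1), $\int_{t-u}^tv^2\le A\delta+2\gamma u\to0$. So at fixed lags $C\to1$ and $K\to1$, while $\nu\to2a$. By (A1),
$$R(t,t-u)\to e^{-2au}\sum_n\mathrm{Cat}_n\frac{(au)^{2n}}{(2n)!},$$
where $\mathrm{Cat}_n$ are the Catalan numbers. The integral of this limit over $u\ge0$ is $(2a)^{-1}\sum_n\mathrm{Cat}_n4^{-n}=1/a$.

Fubini's theorem and (8) give
$$\int_0^1\xi''(y)\chi_t(y)\,dy=\frac{E_{\rm full}(t)}{\sqrt b}\to E_\infty=\frac pa+\frac{p-2}a .$$
The claim follows from $\int_0^1\xi''=p$ and $\int_0^1(1-y)\xi''(y)\,dy=1$. ∎

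## References

[1] F. Mignacco and P. Urbani, J. Stat. Mech. (2022) 083405; arXiv:2112.10852.

[2] F. Mignacco, F. Krzakala, P. Urbani and L. Zdeborová, Adv. Neural Inf. Process. Syst. 33, 9540 (2020).

[3] P. J. Kamali and P. Urbani, arXiv:2309.04788.

[4] L. F. Cugliandolo and J. Kurchan, Phys. Rev. Lett. 71, 173 (1993).

[5] A. Crisanti, H. Horner and H.-J. Sommers, Z. Phys. B 92, 257 (1993).

[6] A. Barrat, R. Burioni and M. Mézard, J. Phys. A 29, 1311 (1996).

[7] L. F. Cugliandolo and D. S. Dean, J. Phys. A 28, 4213 (1995).

[8] H. Horner, Z. Phys. B 57, 29 (1984).

[9] L. F. Cugliandolo, J. Kurchan, P. Le Doussal and L. Peliti, Phys. Rev. Lett. 78, 350 (1997).

[10] L. Berthier, L. F. Cugliandolo and J. L. Iguain, Phys. Rev. E 63, 051302 (2001).

[11] L. Berthier and J. Kurchan, Nature Phys. 9, 310 (2013).

[12] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields 136, 619 (2006).

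[13] G. Ben Arous, A. Dembo and A. Guionnet, Probab. Theory Relat. Fields 120, 1 (2001).

[14] A. Dembo, A. Guionnet and C. Mazza, J. Stat. Phys. 126, 781 (2007).

[15] A. Auffinger and R. Biswas, arXiv:2610.38230.

[16] M. Sellke, arXiv:2305.07956.

[17] B. Huang and M. Sellke, arXiv:2501.06427.

[18] B. Huang and M. Sellke, arXiv:2303.12172.

[19] E. Subag, arXiv:1812.04588.

[20] A. El Alaoui, A. Montanari and M. Sellke, Ann. Probab. 49, 2922 (2021).

[21] C. Jones and L. Pesenti, arXiv:2404.07881.

[22] L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. 79, 2168 (1997).

[23] G. Biroli, J. Phys. A 32, 8365 (1999).

[24] A. Guionnet and C. Mazza, Probab. Theory Relat. Fields 131, 493 (2005).

[25] G. Folena and F. Zamponi, arXiv:2303.00026.

[26] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[27] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).
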